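# Convergence of the sampled Kalman filter for parabolic systems whose output need not be square integrable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mean square discrepancy between the state estimate computed from $n$ equally spaced output samples on a fixed interval and the estimate computed from the whole output. For analytic semigroups, the known rates degenerate when the initial state is so rough that the noise-free output may fail to be square integrable. We show that the discrepancy is $O(n^{-1}\ln n)$ for every observation operator bounded on the domain of the generator, provided that the initial covariance is subinvariant under the semigroup. This covers self-adjoint systems with independent initial modes, and sufficiently regular input noise is allowed. The order is optimal in the worst case over this class. For self-adjoint systems with independent modes, no input noise, and a scalar output whose covariance is a power plus a smooth function, we find the exact convergence exponent. It is not monotone in the roughness of the initial state, and at the critical roughness it is given by an arcsine of the signal-to-noise ratio. The proofs are based on delaying and smoothing the continuous-time filter, and on the Mellin transform of its kernel.

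## 1. Introduction

A Kalman filter that receives only samples of a continuous-time output loses information. Rates at which this loss vanishes were obtained by Aalto, in [1] for bounded and in [2] for unbounded observation operators. This article concerns parabolic systems that are too singular for those results.

We consider the system

$$
\begin{cases}
dz(t)=Az(t)\,dt+B\,du(t),\\
dy(t)=Cz(t)\,dt+dw(t),\\
z(0)=x.
\end{cases}\tag{1.1}
$$

Here $A$ generates an analytic semigroup on a real separable Hilbert space $\mathcal X$, $B\in\mathcal L(\mathbb R^q,\mathcal X)$, and $C\in\mathcal L(\mathscr D(A),\mathcal Y)$ with $\mathcal Y=\mathbb R^r$. The Brownian motions $u,w$ have incremental covariances $Q\ge0$ and $R>0$, the initial state is $x\sim N(m,P_0)$, and the three are independent. The output equation means $y(t)=C\int_0^tz(s)\,ds+w(t)$. We compare

$$
\hat z_{T,n}=\mathbb E\big(z(T)\mid y(iT/n),\ 1\le i\le n\big),\qquad
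\hat z(T)=\mathbb E\big(z(T)\mid y(t),\ t\le T\big)
$$

through

$$
D_n:=\mathbb E\|\hat z_{T,n}-\hat z(T)\|_{\mathcal X}^2 .
$$

The closest earlier result is [2, Theorem 3.4]. If $u=0$, $-A$ is sectorial, $C$ is bounded on $\mathscr D((-A)^\nu)$, $x\in\mathscr D((-A)^\eta)$ almost surely, and $|\nu-\eta|<1/2$, then $D_n=O(n^{-1+2(\nu-\eta)})$. The exponent drops to zero at $\nu-\eta=1/2$, the borderline for square integrability of $Ce^{At}x$. Yet both estimates remain meaningful up to $\nu-\eta=1$. *What is the convergence rate at and beyond this borderline?*

With no condition on $P_0$, convergence can be arbitrarily slow (Remark 3.2). We impose a condition that does not involve smoothness. We call $P_0$ *subinvariant* if, for some $\kappa\ge0$,

$$
e^{At}P_0e^{A^*t}\le e^{\kappa t}P_0,\qquad t\ge0.\tag{1.2}
$$

This holds if $A$ is self-adjoint and $P_0$ commutes with $e^{At}$. It also holds for every equilibrium covariance $\int_0^\infty e^{At}We^{A^*t}dt$ with $W\ge0$.

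Section 2 represents the estimates by kernels. Section 3 treats $u=0$. There we prove that (1.2) implies $D_n=O(n^{-1}\ln n)$, and that the logarithm cannot be removed uniformly over the class. We then consider diagonal self-adjoint systems with independent modes and scalar output. If the covariance of the noise-free output, divided by $R$, is $c(t+t')^{-\alpha}$ plus a smooth function, then

$$
\lim_{n\to\infty}\frac{\ln(1/D_n)}{\ln n}=
\begin{cases}
\min(2,\,3-2\alpha),&0<\alpha<1,\\[2pt]
1+\frac2\pi\arcsin\min(\pi c,1),&\alpha=1,\\[2pt]
2,&1<\alpha<2.
\end{cases}\tag{1.3}
$$

The noise-free output is square integrable only for $\alpha<1$. Thus the exponent deteriorates as the borderline is approached and recovers fully beyond it. Section 4 extends the general upper bound to systems with input noise.

Several of our tools are classical.

- Reducing a sampling loss to approximation by step functions goes back to [7] by Sacks and Ylvisaker.
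- Inequality (3.1) is a form of the monotonicity of Riccati flows; see [5] by Poubelle *et al.*
- Suppressing aliasing by B-splines rests on the ideas of Schoenberg in [8].
- Operators with kernel $(t+t')^{-\alpha}$ are studied spectrally in [9] by Yafaev. For $\alpha=1$, singular exponents that depend on a coefficient are familiar from Mellin convolution equations; see [4] by Duduchava and [3] by Chandler and Graham.
- The auxiliary function used for $\alpha>1$ is a variant of the hyperbolic gamma function; see [6] by Ruijsenaars.

### Notation and standing assumptions

Replacing $B$ by $BQ^{1/2}$ and $C$ by $R^{-1/2}C$, and subtracting the mean, we assume in the proofs that $Q=I$, $R=I$ and $m=0$. We fix $\mu\ge1$ with $\|e^{At}\|\le\mu$ and $\|tAe^{At}\|\le\mu$ for $0<t\le2T$. We write $h=T/n$ and $\|\xi\|_\Omega^2=\mathbb E\|\xi\|^2$. The letter $M$ denotes constants independent of $n$ that may change from line to line.

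## 2. Background

Until Section 4 we take $u=0$. The factorization $A^le^{At}=e^{At/2}(Ae^{At/(2l)})^l$ gives, with $0^0=1$,

$$
\|CA^le^{At}x\|_\Omega\le\frac Mt\Big(\frac{2\mu l}t\Big)^l,\qquad 0<t\le2T,\quad l=0,1,\dots\tag{2.1}
$$

A *kernel* is a function $v\in L^2(0,2T;\mathcal L(\mathcal Y,\mathcal X))$, extended by zero. We write $|v(t)|$ for the Hilbert–Schmidt norm and $\|v\|$ for the $L^2$ norm. Let $S_\tau v(t)=v(t-\tau)$. Let $\Pi_n$ be the orthogonal projection onto the space $V_n$ of kernels supported in $[0,T]$ that are constant between sampling times. Writing the variance on each cell as a double integral shows that, for $v$ supported in $[0,T]$,

$$
\|v-\Pi_nv\|\le\sup_{0<\tau\le h}\|S_\tau v-v\|.\tag{2.2}
$$

The integral $\mathcal I(v)=\int v\,dy$ is defined for step kernels, for kernels vanishing near zero, and for sums of these. Independence of $x$ and $w$, together with (2.1), gives

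$$
\|v\|\le\|\mathcal I(v)\|_\Omega,\qquad
\|\mathcal I(v)\|_\Omega\le M_\tau\|v\|\quad\text{if }v=0\text{ on }(0,\tau).\tag{2.3}
$$

The main difficulty is that $M_\tau$ may blow up as $\tau\to0$.

By Gaussianity, $\hat z_{T,n}=\mathcal I(g_n)$ for some $g_n\in V_n$. Since $y$ is continuous, the martingale $\mathcal I(g_{2^j})$ converges to $\hat z(T)$ in mean square, as in [1, Section 2.1]. By (2.3), $g_{2^j}$ converges in $L^2(0,T)$ to a kernel $g$. As $\hat z_{T,n}$ is the conditional expectation of $\hat z(T)$ given the samples,

$$
\|g-\Pi_ng\|^2\le D_n=\min_{v\in V_n}\|\hat z(T)-\mathcal I(v)\|_\Omega^2 .\tag{2.4}
$$

Let $\tilde z=z(T)-\hat z(T)$. For $v$ supported in $[\tau,T]$ we have $\mathbb E\langle\tilde z,\mathcal I(v)\rangle=0$ and $\mathbb E\langle\tilde z,\int v\,dw\rangle=-\langle g,v\rangle$. Therefore

$$
g(t)=\mathbb E\big(\tilde z\,(Cz(t))^{\top}\big),\qquad0<t\le T.\tag{2.5}
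$$

By (2.1), $g$ is smooth on $(0,T]$, and $|g|+|g'|\le M$ on $[T/4,T]$.

Fix a smooth function $\chi$ equal to $1$ on $(-\infty,T/4]$ and to $0$ on $[T/2,\infty)$. Put

$$
f=\chi g,\qquad g^\circ=g-f,\qquad Z=\hat z(T)-\mathcal I(g^\circ),\qquad
\omega(\delta)=\sup_{0<\tau\le\delta}\|\mathcal I(S_\tau f)-Z\|_\Omega .
$$

Applying (2.3) to $S_\tau f+g^\circ-g_{2^j}$ and letting $j\to\infty$ gives $\|S_\tau f-f\|\le\omega(\tau)$.

## 3. Convergence results without input noise

The results rest on two lemmas. The first shows that delaying the filter costs little.

**Lemma 3.1.** *Assume (1.2). For $0<\tau\le T/2$,*

$$
\|S_\tau g-g\|^2\le\|\mathcal I(S_\tau g)-\hat z(T)\|_\Omega^2\le M\tau,
\qquad \omega(\tau)^2\le M\tau .
$$

*Proof.* For a step kernel $v$ on $[0,T]$, the operator $\Lambda_v=e^{AT}-\int_0^Tv(t)Ce^{At}dt$ extends boundedly from $\mathscr D(A)$ to $\mathcal X$. For $\tau\ge0$,

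$$
z(T+\tau)-\mathcal I(S_\tau v)=\Lambda_ve^{A\tau}x-\int S_\tau v\,dw .
$$

By (1.2), the second moment of this variable is at most $e^{\kappa\tau}$ times its value at $\tau=0$. Take $v=g_{2^j}$ and pass to the limit using (2.3). For $\tilde z_\tau=z(T+\tau)-\mathcal I(S_\tau g)$ we get

$$
\|\tilde z_\tau\|_\Omega^2\le\|\tilde z\|_\Omega^2+M\tau.\tag{3.1}
$$

The error $\tilde z$ is orthogonal to the output up to time $T$ and independent of later noise increments. Hence

$$
\mathbb E\langle\tilde z_\tau,\tilde z\rangle
=\|\tilde z\|_\Omega^2+\mathbb E\langle(e^{A\tau}-I)z(T),\tilde z\rangle
-\int_T^{T+\tau}\mathbb E\langle g(t-\tau)Cz(t),\tilde z\rangle\,dt .\tag{3.2}
$$

The last two terms are bounded by $M\tau$, so $\|\tilde z_\tau-\tilde z\|_\Omega^2\le M\tau$. Also $\|z(T+\tau)-z(T)\|_\Omega^2\le M\tau$. This proves the bound on $\mathcal I(S_\tau g)-\hat z(T)$, and the inequality for $S_\tau g-g$ follows from (2.3).

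Since $\chi$ is Lipschitz, we also have $\|S_\tau g^\circ-g^\circ\|^2\le M\tau$. This kernel vanishes on $(0,T/4)$, so (2.3) and subtraction give the bound on $\omega$. ∎

The second lemma shows that a delay of order $\ln n$ samples suffices to implement the filter on the grid.

**Lemma 3.2.** *Let $n\ge2$, $N=\lceil2\log_2n\rceil$ and $\delta_n=(2\mu N+N+1)h$. If $\delta_n\le T/2$, then*

$$
\sqrt{D_n}\le2\omega(\delta_n)+M\|g^\circ-\Pi_ng^\circ\|+M/n .
$$

*Proof.* Let $\tau_0=2\mu Nh$ and $\varphi=h^{-1}\mathbf 1_{[0,h]}$. Define

$$
f_0=\varphi^{*N}*S_{\tau_0}f,\qquad \bar f=\varphi*f_0,\qquad
v(t)=f_0(jh)\ \text{ for }jh\le t<(j+1)h .
$$

Then $f_0$ is supported in $[\tau_0,T-h]$, so $v\in V_n$. The kernel $\bar f$ is an average of the $S_\tau f$ with $\tau_0\le\tau\le\delta_n$. Thus $\|\mathcal I(\bar f)-Z\|_\Omega\le\omega(\delta_n)$.

With $G(t)=f_0(t)\,h^{-1}\int_0^hCe^{A(t+t')}x\,dt'$, we have

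$$
\mathcal I(v)-\mathcal I(\bar f)=\int(v-\bar f)\,dw+\Big(h\sum_jG(jh)-\int G\,dt\Big).\tag{3.3}
$$

For the first term, note that $|v(t)-\bar f(t)|\le\int_{t-h}^t|f_0'|$. Differentiating one convolution factor $\varphi$ produces the operator $(I-S_h)/h$. Hence

$$
\|v-\bar f\|\le h\|f_0'\|\le\|f-S_hf\|\le\omega(\delta_n).\tag{3.4}
$$

The same observation gives $\|f_0^{(l)}\|_{L^1}\le M(2/h)^l$ for $l\le N$. By (2.1), $\|CA^le^{At}x\|_\Omega\le Mh^{-l}/\tau_0$ for $l\le N$ and $t\ge\tau_0$. Leibniz's rule yields

$$
\int\|G^{(N)}\|_\Omega\,dt\le\frac M{\tau_0}\Big(\frac3h\Big)^N .
$$

By Poisson summation, the second term in (3.3) has norm at most

$$
\sum_{k\ne0}\Big(\frac h{2\pi|k|}\Big)^N\int\|G^{(N)}\|_\Omega\,dt\le\frac{M2^{-N}}{\tau_0}\le\frac Mn .
$$

Now insert $v+\Pi_ng^\circ$ in (2.4). Since $h\le T/8$, the kernel $g^\circ-\Pi_ng^\circ$ vanishes on $(0,T/8)$, and (2.3) completes the proof. ∎

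### 3.1. Subinvariant initial covariance

**Theorem 3.1.** *Let $A$ generate an analytic semigroup, let $C\in\mathcal L(\mathscr D(A),\mathcal Y)$, and assume $u=0$ and (1.2). Then*

$$
D_n\le M\,\frac{\ln n}n,\qquad n\ge2,
$$

*where $M$ depends only on $T$ and on upper bounds for $\mu$, $\kappa$, $\operatorname{tr}P_0$ and $\|R^{-1/2}C\|_{\mathcal L(\mathscr D(A),\mathcal Y)}$.*

*Proof.* The kernel $g^\circ$ is Lipschitz on $[0,T]$, so $\|g^\circ-\Pi_ng^\circ\|\le M/n$. If $\delta_n\le T/2$, combine the two lemmas. For the remaining $n$, which are bounded in terms of $\mu$, use $D_n\le\mu^2\operatorname{tr}P_0$. All constants so far have the stated dependence, because $\|g\|$ and $\|\tilde z\|_\Omega$ are at most $\mu\sqrt{\operatorname{tr}P_0}$. ∎

**Remark 3.1.** Suppose in addition that $C$ is admissible, that is, $\|Ce^{A\cdot}\xi\|_{L^2(0,T)}\le M\|\xi\|$. Then $\mathcal I$ is bounded on $L^2(0,T)$, and (2.2) with Lemma 3.1 gives $D_n\le M/n$.

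The logarithm in Theorem 3.1 cannot be removed.

**Theorem 3.2.** *Let $T=R=1$. For every sufficiently large $n$ there is a finite-dimensional system with $u=0$, scalar output, diagonal $A\le0$, diagonal $P_0$, $\operatorname{tr}P_0=2$ and $\|C\|^2_{\mathcal L(\mathscr D(A),\mathbb R)}\le2$, for which*

$$
D_n\ge\frac{\ln n}{300\,n}.
$$

These systems have $\mu=1$ and $\kappa=0$.

*Proof.* Let $N=\lfloor(\ln n)/16\rfloor$ and $r_0=e^{-8}$. For $1\le j\le N$ put $\zeta_j=r_0j/N$ and $\lambda_j=n\ln(1/\zeta_j)\ge8n$. Take

$$
A=-\operatorname{diag}(0,\lambda_1,\dots,\lambda_N),\quad
P_0=\operatorname{diag}\Big(1,\frac1N,\dots,\frac1N\Big),\quad
C=\Big(1,\frac{\lambda_1}{\sqrt N},\dots,\frac{\lambda_N}{\sqrt N}\Big).
$$

We estimate the constant coordinate of the state. A scalar kernel $v$ has mean square error $(1-\int v)^2+\|v\|^2+\ell(v)$, where

$$
\ell(v)=\frac1{N^2}\sum_{j=1}^N\Big(\lambda_j\int_0^1v(t)e^{-\lambda_jt}dt\Big)^2 .
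$$

For a subspace $V$ let $J(V)=\inf_{v\in V}\big(\|1-v\|^2+\ell(v)\big)$. Optimizing over multiples of $v$ shows that $1-J(V)=\sup_V(\int v)^2/(\|v\|^2+\ell(v))$, and that the least error over $V$ is $1/(2-J(V))$. By Pythagoras' theorem,

$$
D_n\ge\tfrac14\big(J(V_n)-J(L^2)\big).\tag{3.5}
$$

*Continuous observation.* Let $E$ be the span of the functions $e^{-\lambda_jt}$. Choose $1-v$ to be the projection of $1$ onto $E$ in $L^2(0,1)$. Then $\ell(v)=0$, so

$$
J(L^2)\le\sup_{\phi\in E}\Big(\int_0^1\phi\Big)^2\Big/\int_0^1\phi^2 .
$$

In $L^2(0,\infty)$, the space $E$ has the Takenaka–Malmquist orthonormal basis $\phi_j$, with Laplace transforms

$$
\frac{\sqrt{2\lambda_j}}{s+\lambda_j}\prod_{k<j}\frac{s-\lambda_k}{s+\lambda_k}.
$$

Thus $|\int_0^\infty\phi_j|\le(4n)^{-1/2}$. The logarithmic derivatives of these transforms are at most $N/(4n)$ in modulus on the imaginary axis, so $\|t\phi_j\|\le N/(4n)$.

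A unit vector $\phi\in E\subset L^2(0,\infty)$ therefore satisfies $|\int_0^\infty\phi|\le\sqrt{N/(4n)}$ and $\|t\phi\|\le N^{3/2}/(4n)$. The last quantity bounds both $|\int_1^\infty\phi|$ and $\|\phi\|_{L^2(1,\infty)}$. Hence $J(L^2)\le(1+o(1))N/(4n)$.

*Sampled observation.* We claim that $J(V_n)\ge(1-o(1))N/(2n)$, and may assume $J(V_n)\le N/n$. Let the minimizer have values $v_0,\dots,v_{n-1}$, and put $p(\zeta)=\sum_kv_k\zeta^k$. Since $\lambda_j\int ve^{-\lambda_jt}dt=(1-\zeta_j)p(\zeta_j)$,

$$
|v_k|\le2\sqrt N,\qquad|p(\zeta_j)|\le2N^{3/2}n^{-1/2}.
$$

Interpolate $p$ at $\zeta_1,\dots,\zeta_N$. On $|\zeta|=r_0$, the moduli of the Lagrange basis polynomials sum to at most

$$
\sum_{j=1}^N\frac{(2N)^{N-1}}{(j-1)!\,(N-j)!}\le(4e)^N .
$$

Hermite's remainder formula reads

$$
\frac1{2\pi i}\oint_{|\zeta'|=1/2}\ \prod_j\frac{\zeta-\zeta_j}{\zeta'-\zeta_j}\ \frac{p(\zeta')}{\zeta'-\zeta}\,d\zeta' .
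$$

As $|p(\zeta')|\le4\sqrt N$, the remainder is at most $5\sqrt N(5r_0)^N$. Cauchy's inequality gives, for $k\le N/2$,

$$
|v_k|\le2N^{3/2}(4e^5)^Nn^{-1/2}+5\sqrt N(5e^{-4})^N=o(1),
$$

because $(4e^5)^N\le n^{0.4}$. These cells contribute at least $(1-o(1))N/(2n)$ to $\|1-v\|^2$, proving the claim.

Now (3.5) gives $D_n\ge(1-o(1))\ln n/(256n)$. ∎

### 3.2. Self-adjoint main operator with power-law output covariance

**Theorem 3.3.** *Let $u=0$ and $\mathcal Y=\mathbb R$, and assume the following.*

*(i) There is an orthonormal basis with $Ae_k=-\lambda_ke_k$ and $P_0e_k=p_ke_k$, where $0\le\lambda_k\to\infty$.*

*(ii) For some $c>0$ and $0<\alpha<2$, the function $K(t)=R^{-1}\sum_kp_k(Ce_k)^2e^{-\lambda_kt}$ satisfies $K(t)-ct^{-\alpha}\in C^\infty[0,\infty)$.*

*Define*

$$
\rho=\begin{cases}
\min(1-\alpha,\tfrac12),&\alpha<1,\\
\tfrac1\pi\arcsin\min(\pi c,1),&\alpha=1,\\
\tfrac12,&\alpha>1.
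\end{cases}
$$

*Then, for large $n$ and with constants depending on the system and on $T$,*

$$
\begin{aligned}
M^{-1}n^{-1-2\rho}&\le D_n\le Mn^{-1-2\rho}&&\text{if }\rho<\tfrac12,\\
M^{-1}n^{-2}&\le D_n\le M_\varepsilon n^{-2+\varepsilon}&&\text{if }\rho=\tfrac12,\text{ for every }\varepsilon>0 .
\end{aligned}
$$

Kernels are now $\mathcal X$-valued, and (2.5) becomes

$$
g(t)+\int_0^TK(t+t')g(t')\,dt'=\sum_kp_k(Ce_k)e^{-\lambda_k(T+t)}e_k .\tag{3.6}
$$

The right side is smooth on $[0,T]$. We first determine the behaviour of $g$ at zero. Write $\gamma=\alpha-1$.

**Lemma 3.3.** *Under the assumptions of Theorem 3.3, the following hold for every $\rho'\in(0,1/2)$.*

*(a) If $\rho<1/2$, then $g(t)=g(0)+at^\rho+o(t^\rho)$ for some $a\in\mathcal X$, and $g'(t)=O(t^{\rho-1})$. If $a=0$, then $g(0)=0$ and $g'\in L^2(0,T)$.*

*(b) If $\rho=1/2$, then $g'(t)=O(t^{\rho'-1})$.*

*(c) If $\alpha>1$, then also $g(0)=0$, and the Laplace transform of $f$ satisfies $\hat f(\lambda)=O(\lambda^{-1-\rho'-\gamma/2})$ as $\lambda\to\infty$.*

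*Proof.* Let $\mathcal Hf(t)=c\int_0^\infty(t+t')^{-\alpha}f(t')\,dt'$ and $\psi=f+\mathcal Hf$. On $(0,T/4)$, $\psi$ differs from the left side of (3.6) by $\mathcal Hg^\circ$ and by an integral of $g$ against a smooth function. Thus $\psi\in C^\infty[0,\infty)$. Moreover $\psi^{(l)}(t)=O(t^{-\alpha-l})$ at infinity.

Write $s=\sigma+i\theta$. Call a function *rapidly decreasing* if it is $O(|\theta|^{-l})$ as $|\theta|\to\infty$ for every $l$, locally uniformly in $\sigma$. Define

$$
F(s)=\int_0^\infty f(t)t^{s-1}dt,\qquad\Psi(s)=\int_0^\infty\psi(t)t^{s-1}dt .
$$

Integration by parts continues $\Psi$ to a rapidly decreasing meromorphic function in $\sigma<\alpha$. Its only possible poles are simple and lie at $0,-1,\dots$

Let $\sigma_*=\max(0,\alpha-\frac12)$. By the Cauchy–Schwarz inequality, $\mathcal Hf$, and hence $f$, is $O(t^{-\sigma})$ at zero for every $\sigma>\sigma_*$. Since also $f\in L^2$, the function $F$ is holomorphic for $\sigma>\min(\sigma_*,\frac12)$ and bounded on closed strips there. For $\sigma_*<\sigma<\alpha$, Fubini's theorem gives

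$$
F(s)=\Psi(s)+b(s)F(s-\gamma),\qquad b(s)=-c\,\frac{\Gamma(s)\Gamma(\alpha-s)}{\Gamma(\alpha)} .\tag{3.7}
$$

We continue $F$ to the left. Wherever it is rapidly decreasing, we may shift the contour in $f(t)=\frac1{2\pi i}\int F(s)t^{-s}ds$. This gives an expansion of $f$ that can be differentiated termwise.

*Case $\alpha<1$.* Here $\gamma<0$, so (3.7) continues $F$ step by step to a rapidly decreasing meromorphic function in $\sigma<\alpha$. Its only possible poles in $\sigma>-1$ are simple and lie at $j\gamma$, $j\ge0$. For $j\ge1$, their residues satisfy $a_j=b(j\gamma)a_{j-1}$ with $b(j\gamma)\ne0$. Hence

$$
f(t)=\sum_{0\le j<1/(1-\alpha)}a_jt^{j(1-\alpha)}+O(t^{1-\varepsilon}),
$$

and all $a_j$ vanish if $a_1$ does. This proves (a) and (b) in this case.

*Case $\alpha=1$.* Now (3.7) reads

$$
F(s)=\Psi(s)\,\frac{\sin\pi s}{\sin\pi s+\pi c},
$$

and the numerator cancels the poles of $\Psi$. If $\pi c<1$, the zeros of the denominator in $|\sigma|<1$ are the simple zeros $-\rho$ and $\rho-1$. So $f(t)=at^\rho+O(t^{1-\rho-\varepsilon})$, proving (a). If $\pi c\ge1$, the zeros lie on $\sigma=-1/2$, proving (b).

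*Case $\alpha>1$.* The functions $1/b$ and $\Psi/b$ are holomorphic in $\sigma<\alpha$. Solving (3.7) for $F(s-\gamma)$ therefore shows that $F$ is entire. However, $1/b$ grows exponentially, so decay requires a further argument. By conjugation it suffices to consider $\theta>0$.

We first solve the homogeneous equation. For each integer $k\ge1$, let $k'$ be a point of $\gamma^{-1}\mathbb Z$ nearest to $k$, and put

$$
U(s)=\sum_{k\ge1}\frac1k\,\frac{e^{2\pi iks}-e^{2\pi ik's}}{e^{2\pi ik\gamma}-1}.
$$

If $k'=k$, the last fraction means $(s/\gamma)e^{2\pi iks}$. For $k\ge1/\gamma$ we have $k'\ge k/2$ and $|e^{2\pi ik\gamma}-1|\ge4\gamma|k-k'|$, so the fraction is at most $M|s|e^{-\pi k\theta}$. The finitely many other terms are bounded. Thus $U$ is holomorphic in $\theta>0$ and bounded on vertical half-strips with $\theta\ge1$. Termwise,

$$
U(s+\gamma)-U(s)=-\ln(1-e^{2\pi is}).
$$

Define the zero-free function

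$$
F_0(s)=\Gamma(s)\Big(\frac{2\pi c}{\Gamma(\alpha)}\Big)^{s/\gamma}
\exp\Big(\frac{i\pi}{2\gamma}s(s+1-\gamma)+U(s)\Big).
$$

With $s'=s-\gamma$, the reflection formula gives

$$
\frac{F_0(s)}{F_0(s')}=\frac{\Gamma(s)}{\Gamma(s')}\,\frac{2\pi c}{\Gamma(\alpha)}\,\frac{ie^{i\pi s'}}{1-e^{2\pi is'}}=b(s).
$$

Stirling's formula gives, for $\theta\ge1$ and locally uniformly in $\sigma$,

$$
|F_0(s)|\asymp\theta^{\sigma-1/2}e^{-\pi(\sigma+1/2)\theta/\gamma}.\tag{3.8}
$$

The quotient $W=F/F_0$ satisfies

$$
W(s)-W(s-\gamma)=\Psi(s)/F_0(s),\qquad\sigma<\alpha.\tag{3.9}
$$

Since $\gamma<1$, we can choose $\sigma_1$ with $\frac12+\gamma<\sigma_1<\min(\alpha,\frac32)$. By (3.8), there is $L<2\pi/\gamma$ such that $1/F_0=O(e^{L\theta})$ on half-strips in $\sigma\le\sigma_1$. As $F$ is bounded for $\sigma_1-\gamma\le\sigma\le\sigma_1$, we have $W=O(e^{L\theta})$ there. By (3.9), the same bound holds on every half-strip further left.

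Let $\sigma\le-\alpha/2$ and $\theta\ge2$. Integrate

$$
\frac{W(\zeta)}{\gamma\,\big(1-e^{-2\pi i(\zeta-s)/\gamma}\big)}
$$

around the half-strip $|\operatorname{Re}(\zeta-s)|\le\gamma/2$, $\operatorname{Im}\zeta\ge1$. The result is $W(s)$, and there is no contribution from infinity because $L<2\pi/\gamma$. The denominator is $\gamma$-periodic and bounded away from zero on the contour.

By (3.9), the two vertical sides together contribute at most $M\int|\Psi/F_0|$, taken along $\operatorname{Re}\zeta=\sigma+\gamma/2\le-1/2$. This integral is finite by (3.8). The bottom side contributes a bounded amount. Hence $W$ is bounded on half-strips in $\sigma\le-\alpha/2$.

For general $\sigma<\alpha$, choose $l$ large and iterate (3.9):

$$
F(s)=F_0(s)W(s-l\gamma)+\sum_{j<l}\frac{F_0(s)}{F_0(s-j\gamma)}\Psi(s-j\gamma).
$$

The sum is rapidly decreasing, and the first term is $O(|F_0|)$. By (3.8), $F$ is rapidly decreasing for $-\frac12<\sigma<\alpha$. As $F$ has no poles, this gives (b) and $g(0)=0$.

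Likewise $\Gamma(1-s)F(s)$ is rapidly decreasing for $-\frac\alpha2<\sigma<1$. Moving the contour in

$$
\hat f(\lambda)=\frac1{2\pi i}\int_{\sigma=0}\Gamma(1-s)F(s)\lambda^{s-1}ds
$$

to $\sigma=-\rho'-\gamma/2$ proves (c). ∎

*Proof of Theorem 3.3.* *Upper bounds for $\alpha\le1$.* Since $K(t)\le M/t$ on $(0,2T]$, Hilbert's inequality shows that $\mathcal I$ is bounded on $L^2(0,T)$. Thus $D_n\le M\|g-\Pi_ng\|^2$. Suppose $g'=O(t^{\rho'-1})$ with $0<\rho'<1/2$. Poincaré's inequality on the cells gives

$$
\|g-\Pi_ng\|^2\le\int_0^h|g-g(0)|^2dt+h^2\int_h^T|g'|^2dt\le Mh^{1+2\rho'} .
$$

Now apply Lemma 3.3(a) or (b).

*Upper bound for $\alpha>1$.* We have $t^{-\alpha}=\Gamma(\alpha)^{-1}\int_0^\infty e^{-\lambda t}\lambda^\gamma d\lambda$. Hence, for kernels on $[0,T]$ vanishing near zero,

$$
\|\mathcal I(v)\|_\Omega^2\le M\|v\|^2+M\int_0^\infty|\hat v(\lambda)|^2\lambda^\gamma d\lambda .
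$$

Apply this to $v=S_\tau f-S_{\tau'}f$ and let $\tau'\to0$. By Lemma 3.1, $\mathcal I(S_{\tau'}f)\to Z$. Lemma 3.3(b),(c) then gives

$$
\|\mathcal I(S_\tau f)-Z\|_\Omega^2\le M\|S_\tau f-f\|^2
+M\int_0^\infty\min(1,\lambda\tau)^2\lambda^{-2-2\rho'}d\lambda\le M\tau^{1+2\rho'} .
$$

By Lemma 3.2, $D_n\le M(\ln n/n)^{1+2\rho'}$ for every $\rho'<1/2$.

*Lower bound for $\rho=1/2$.* Suppose $g$ were a constant $g_0$. The derivative of the left side of (3.6) would be $(K(t+T)-K(t))g_0$, which is bounded only if $g_0=0$. Then the right side, and hence $K$, would vanish. So $g'\ne0$ on some compact subinterval of $(0,T)$, and (2.4) gives $D_n\ge M^{-1}h^2$.

*Lower bound for $\rho<1/2$.* If $a\ne0$ in Lemma 3.3(a), the first cell alone gives $\|g-\Pi_ng\|^2\ge M^{-1}h^{1+2\rho}$. It remains to exclude $a=0$.

Let $\mathcal K\ge0$ be the integral operator in (3.6), acting on scalar functions. It is compact if $\alpha<1$. If $\alpha=1$, it is a compact perturbation of an operator of norm at most $\pi c<1$. Apply Ehrling's inequality to the compact part and the injective map $\eta'\mapsto\eta$. We obtain $\vartheta>0$ such that

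$$
\|\eta'\|^2-\langle\mathcal K\eta',\eta'\rangle\ge\vartheta\|\eta'\|^2-M\|\eta\|^2
\qquad\text{for }\eta\in H^1(0,T),\ \eta(0)=0.\tag{3.10}
$$

Suppose $a=0$. Since $K$ is unbounded, there are arbitrarily large $\lambda=\lambda_k$ with $p_kCe_k\ne0$. For each of them, a multiple $\eta$ of $\langle g,e_k\rangle$ solves $\eta+\mathcal K\eta=e^{-\lambda t}$. By Lemma 3.3(a), $\eta\in H^1$ and $\eta(0)=0$. Differentiating and integrating by parts gives

$$
\eta'-\mathcal K\eta'+K(\cdot+T)\eta(T)=-\lambda e^{-\lambda t}.
$$

Taking the inner product with $\eta'$ yields

$$
\|\eta'\|^2-\langle\mathcal K\eta',\eta'\rangle+\lambda^2\langle\eta+\mathcal K\eta,\eta\rangle
=-\eta(T)\big(\langle K(\cdot+T),\eta'\rangle+\lambda e^{-\lambda T}\big).
$$

The equation for $\eta$ gives $\|\eta\|\ge M^{-1}(1+\lambda)^{-1/2}$, so $(1+\lambda)e^{-\lambda T}\le M\|\eta\|$. Evaluating it at $T$ then gives $|\eta(T)|\le M\|\eta\|$. With (3.10),

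$$
\vartheta\|\eta'\|^2+\lambda^2\|\eta\|^2\le M\|\eta\|\big(\|\eta'\|+\|\eta\|\big),
$$

where $M$ does not depend on $\lambda$. This is impossible for large $\lambda$. ∎

**Example 3.1.** Take the heat equation of [2, Example 3.1]: Dirichlet conditions on $(0,1)$, with the heat flux observed at $0$. For $e_k=\sqrt2\sin(\pi k\,\cdot)$ we have $Ce_k=\sqrt2\pi k$. Let

$$
x=\varsigma\sum_{k\ge1}(\pi k)^{-\beta}\xi_ke_k,\qquad\varsigma>0,\quad0<\beta<3/2,
$$

with independent standard normal $\xi_k$. For $\beta>1/2$ take $\mathcal X=L^2(0,1)$. Otherwise use the norm $\|(-A)^{-\vartheta}\cdot\|_{L^2}$ with $(1-2\beta)/4<\vartheta<1/4$. In both cases $x\in\mathcal X$ and $C\in\mathcal L(\mathscr D(A),\mathbb R)$, and $K$ does not depend on the choice of norm.

The Mellin transform of $K$ is $2\varsigma^2R^{-1}\pi^{2-2\beta-2s}\Gamma(s)\zeta(2s+2\beta-2)$, where $\zeta$ is the Riemann zeta function. Shifting the inversion contour proves assumption (ii) with $\alpha=\frac32-\beta$ and $\pi c=\varsigma^2\Gamma(\alpha)/R$. The resulting convergence exponents are:

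| Initial state | Exponent from [2, Theorem 3.4] | Exact exponent |
|---|---|---|
| $1<\beta<3/2$ | any number below $\beta-1$ | $2$ |
| $1/2<\beta\le1$ | not applicable | $2\beta$ |
| $\beta=1/2$ | not applicable | $1+\frac2\pi\arcsin\min(\varsigma^2/R,1)$ |
| $0<\beta<1/2$ | not applicable | $2$ |

**Remark 3.2.** Condition (1.2) cannot be dropped from Theorem 3.1. In the same heat equation, with $\mathcal X=L^2$ and $R=1$, take $x=\xi_1x_0$, where $y_0=Ce^{A\cdot}x_0\in L^2(0,T)$. Then

$$
D_n=\|e^{AT}x_0\|^2\Big(\frac1{1+\|\Pi_ny_0\|^2}-\frac1{1+\|y_0\|^2}\Big).
$$

Such vectors $x_0$ form a Hilbert space with squared norm $\|x_0\|^2+\|y_0\|^2$. Testing with $e_k$, $k\to\infty$, shows that $x_0\mapsto y_0-\Pi_ny_0$ has norm at least $1/\sqrt2$ for every $n$. By the uniform boundedness principle, for each positive sequence $\varepsilon_n\to0$ some $x_0$ gives $\sup_nD_n/\varepsilon_n=\infty$.

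**Example 3.2.** Theorem 3.3 remains true without the assumption $C\in\mathcal L(\mathscr D(A),\mathbb R)$, if the output is defined by its eigenfunction series. That assumption was used in three places:

- to define a mean square continuous $y$, for which $\alpha<2$ suffices;
- to prove (2.1), which also follows from $\|CA^le^{At}x\|_\Omega^2\le(2l/t)^{2l}K(t)$;
- to prove (3.1), which now holds mode by mode.

Consider therefore the heat equation on the torus $\mathbb R^d/\mathbb Z^d$, $d\le3$, with $\mathcal X=H^{-2}$. Let $x$ be white noise of intensity $\varsigma^2$, and observe the temperature at one point. Then

$$
K(t)=\frac{\varsigma^2}R(4\pi t)^{-d/2}\sum_{j\in\mathbb Z^d}e^{-|j|^2/(4t)} .
$$

The convergence exponent is $2$ in dimensions one and three. In dimension two it is $1+\frac2\pi\arcsin\min\big(\varsigma^2/(4R),1\big)$.

## 4. Input noise

In [2, Theorem 4.1], input noise is treated for admissible $C$, with constants involving $\|B\|_{\mathcal L(\mathbb R^q,\mathscr D(A))}$. For analytic semigroups and subinvariant $P_0$, admissibility is unnecessary.

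**Theorem 4.1.** *Let $A$ generate an analytic semigroup, let $C\in\mathcal L(\mathscr D(A),\mathcal Y)$, and assume (1.2). Suppose that*

$$
\int_0^{2T}\|Ae^{At}B\|^2dt<\infty,
$$

*which holds in particular if $B$ maps into $\mathscr D(A)$. Then $D_n\le Mn^{-1}\ln n$ for $n\ge2$.*

*Proof.* Write $z(t)=e^{At}x+z_u(t)$. By Itô's isometry, $z_u$ is bounded in $L^2(\Omega;\mathscr D(A))$ on $[0,2T]$. Therefore

$$
\Big\|\int v(t)Cz_u(t)\,dt\Big\|_\Omega\le M\|v\|.\tag{4.1}
$$

Consequently (2.3)–(2.5) remain valid, and $g$ is bounded on $[T/4,T]$.

To extend Lemma 3.1, restart the system at time $\tau$:

$$
z(T+\tau)-\mathcal I(S_\tau v)=\Lambda_ve^{A\tau}x+\Lambda_vz_u(\tau)+\xi_\tau .
$$

Here $\xi_\tau$ depends only on noise increments after $\tau$, and its law does not depend on $\tau$. The three terms are independent. Since $Ce^{A\cdot}B\in L^2(0,2T)$,

$$
\|\Lambda_vz_u(\tau)\|_\Omega^2=\int_0^\tau|\Lambda_ve^{At}B|^2dt\le M\tau(1+\|v\|^2).
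$$

So (3.1) still holds. Identity (3.2) and the bounds following it also hold, because $z(T)\in L^2(\Omega;\mathscr D(A))$ and $\tilde z$ is independent of the increments of $u$ after $T$. This proves Lemma 3.1, including $\|S_\tau g^\circ-g^\circ\|^2\le M\tau$. By (2.2), $\|g^\circ-\Pi_ng^\circ\|^2\le Mh$.

In Lemma 3.2, the only change is an additional term $\int(v-\bar f)Cz_u\,dt$ in (3.3). By (4.1) and (3.4), its norm is at most $M\omega(\delta_n)$. Hence $D_n\le M(\delta_n+h+n^{-2})$ whenever $\delta_n\le T/2$, and the theorem follows. ∎

## 5. Discussion

For analytic semigroups, the structural condition (1.2) can replace both smoothness of the initial state and admissibility of the observation operator. In the setting of Theorem 3.3, the rate is governed by the filter kernel near the initial time. When $\alpha>1$, the early output is dominated by fast modes, and the optimal kernel vanishes at zero at least like $t^{1/2-\varepsilon}$. Little is then lost by sampling that part of the output coarsely, which explains the recovery in (1.3).

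The horizon $T$ is fixed throughout. The systems in Theorem 3.2 depend on $n$, so we have not exhibited a single system attaining the order $n^{-1}\ln n$. When the exponent in Theorem 3.3 equals $2$, possible logarithmic factors remain undetermined. The exact exponents were derived only for systems without input noise.

## References

[1] A. Aalto, Convergence of discrete time Kalman filter estimate to continuous time estimate, *Internat. J. Control* 89 (2016); arXiv:1408.1275.

[2] A. Aalto, Convergence of discrete-time Kalman filter estimate to continuous-time estimate for systems with unbounded observation, arXiv:1512.02473 (2015). Theorem numbers refer to this version.

[3] G. A. Chandler and I. G. Graham, Product integration-collocation methods for noncompact integral operator equations, *Math. Comp.* 50 (1988).

[4] R. Duduchava, *Integral Equations with Fixed Singularities*, Teubner, Leipzig, 1979.

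[5] M.-A. Poubelle, I. R. Petersen, M. R. Gevers and R. R. Bitmead, A miscellany of results on an equation of Count J. F. Riccati, *IEEE Trans. Automat. Control* 31 (1986).

[6] S. N. M. Ruijsenaars, First order analytic difference equations and integrable quantum systems, *J. Math. Phys.* 38 (1997).

[7] J. Sacks and D. Ylvisaker, Designs for regression problems with correlated errors, *Ann. Math. Statist.* 37 (1966).

[8] I. J. Schoenberg, Contributions to the problem of approximation of equidistant data by analytic functions, *Quart. Appl. Math.* 4 (1946).

[9] D. R. Yafaev, Quasi-Carleman operators and their spectral properties, arXiv:1404.6742 (2014).
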